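\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{game}{Game}

\newcommand{\xhdr}[1]{\vspace{0.1cm}\noindent{\bf #1.}}
\newcommand{\PoM}{\mathrm{PoM}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\rms}{\theta_{\mathrm{rms}}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of Linguistic Monoculture without Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thejaswi, Kulshreshta and Oettershagen showed that authors who share a large language model (LLM) conform to it more than is socially optimal. Their theorem assumes that authors differ from the model in orthogonal directions, so there must be fewer authors than linguistic features. We remove this assumption. We first show that every author over-conforms, for all preferences, if and only if no two directions form an acute angle. We then bound the \emph{price of monoculture}, the ratio of optimal to equilibrium diversity, for arbitrary directions and heterogeneous authors. Under a concavity condition on preferences alone, the price is at least Jain's index of the values that authors place on distinctiveness. This is the best bound in terms of that index, and it equals one when the values agree. We also find the exact threshold at which the price can become infinite. Above it we give an upper bound that is tight for equal values and within a factor four in general. Up to a finite-population factor, the lower bound extends to arbitrary private costs, Jensen--Shannon diversity and coarse correlated equilibria. Finally, for authors with common payoff parameters and generic preferred styles, we solve the game in which the model is retrained on their outputs, which was left open. Retraining lowers equilibrium conformity, but it can raise or lower the price.
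\end{abstract}

\paragraph{Keywords:} Linguistic monoculture, Price of monoculture, Correlated signatures, Recursive training

\section{Introduction}\label{sec:intro}
An author who adopts the style of an LLM becomes easier to read and harder to tell apart from other users of that model. Part of the second effect falls on those other users. Thejaswi, Kulshreshta and Oettershagen~\cite{TKO} model this as a game in which each of $n$ authors chooses how far to move from a preferred style toward the model's norm. Their main theorem~\cite[Theorem~4.2]{TKO} says that the equilibrium and the social optimum are unique, that each author conforms at least as much in equilibrium, and hence that equilibrium diversity is at most optimal diversity. For symmetric authors, the ratio of optimal to equilibrium diversity, called the price of monoculture ($\PoM$), is at most $(1+\theta/c)^2$. Here $\theta$ weighs distinctiveness and $c$ weighs authenticity.

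These results assume that the authors' \emph{signatures}, the differences between their preferred styles and the norm, are pairwise orthogonal. With $m$ linguistic features this allows at most $m-1$ authors. An extension in~\cite[Appendix~D]{TKO} covers nonpositive inner products, provided that both solutions are interior and two diagonal-dominance conditions hold. Nonpositive inner products still allow only $2(m-1)$ authors~\cite{Rankin}. In any larger population some signatures are positively correlated, and the same appendix shows that the externality between two such authors can change sign. This leaves the following question.

\begin{tcolorbox}
\textbf{\emph{When authors' styles are arbitrarily correlated, does self-interested conformity still produce too little diversity, and by how much?}}
\end{tcolorbox}

Our answer uses an identity for the sum of all externalities. Although the pairwise terms have no fixed sign, their sum compares the spread of two populations around one common point. This gives bounds that do not depend on the signatures. We make four contributions.\footnote{Proofs are collected in Appendices~\ref{app:fixed} and~\ref{app:recursive}.}

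\begin{enumerate}
\item \textbf{The exact scope of individual over-conformity.} Uniqueness and author-by-author over-conformity hold for all preferences exactly when all pairs of signatures have nonpositive inner product. Interiority and diagonal dominance are unnecessary (Theorem~\ref{thm:individual}).

\item \textbf{The price of monoculture for arbitrary signatures.} Our main result is
\[
\frac{\bar\theta^{\,2}}{\rms^2}\;\le\;\PoM\;\le\;\Big(1-\frac{n}{n-1}\cdot\frac{\rms}{\kappa}\Big)_+^{-2},
\]
where $\bar\theta$ and $\rms$ are the mean and root mean square of the distinctiveness values, and $\kappa>0$ is a concavity margin (Theorem~\ref{thm:main}). Proposition~\ref{prop:tight} shows in what sense each side is tight.

\item \textbf{General payoffs and equilibria.} With a correction for finite populations, the lower bound needs no concavity. It covers Jensen--Shannon diversity, time-varying conformity and coarse correlated equilibria. For equal distinctiveness values the correction is $(\frac{n-1}{n+1})^2$, which is tight for every odd $n\ge5$ (Theorem~\ref{thm:general}).

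\item \textbf{Conformity when the model is retrained.} Remark~A.5 of~\cite{TKO} asks for the equilibria when authors also shape the norm, and whether this incentive weakens or strengthens over-conformity. We answer both questions for common payoff parameters and uniform training weights (Theorem~\ref{thm:recursive} and Corollary~\ref{cor:dampen}).
\end{enumerate}

\xhdr{Related work} The model and the price of monoculture are due to~\cite{TKO}, which is the closest work. We know of no earlier bound on this price for positively correlated signatures or for a retrained model.

\smallskip\noindent
\emph{Monoculture and generative AI.} Kleinberg and Raghavan~\cite{KR} showed that rational adoption of a shared algorithm can lower welfare. Kleinberg, Sinanaj and Tardos~\cite{KST} bounded that loss by a tight factor of two. Raghavan~\cite{Raghavan} studies producers who compete over discrete content types and finds less diversity in equilibrium than at the optimum. Castro, Gao and Martin~\cite{CGM} and Baumann, Ak\c{c}ay and Plotkin~\cite{BAP} study user incentives under retraining, in models with different payoffs.

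\smallskip\noindent
\emph{Conformity and distinctiveness.} Bindel, Kleinberg and Oren~\cite{BKO} prove a price of anarchy of $9/8$ for quadratic opinion games on undirected graphs. Their players attract one another and the quantity compared is cost. Our players repel one another, have asymmetric weights and constrained actions, and we compare diversity. Preferences for being distinct appear in~\cite{SE,GJS}, where the focus is on dynamics.

\smallskip\noindent
\emph{Techniques.} We use weighted potentials~\cite{MS} for existence, and Rosen's weighted monotonicity argument~\cite{Rosen} and Yates's scaling argument~\cite{Yates} for uniqueness with a fixed model. Summing unilateral deviations toward an optimum is the first step of Roughgarden's smoothness method~\cite{Roughgarden}. The fact that a symmetric pairwise term counts once in the potential and twice in welfare is standard; see, for example,~\cite{BKO}.

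\section{A Framework for Strategic Conformity}\label{sec:framework}
There are $n\ge2$ authors, and styles are points of the probability simplex $\Delta^{m-1}$. Author $i$ has a preferred style $r_i$ and chooses a conformity level $\lambda_i$. We write $\sigma_i=1-\lambda_i$. If the model's long-run norm is $q$, the author's long-run style is $p_i=\sigma_ir_i+\lambda_iq$, and the payoff is
\begin{equation}\label{eq:utility}
U_i=-\frac{b_i}{2}\|p_i-q\|^2-\frac{c_i}{2}\|p_i-r_i\|^2+\frac{\theta_i}{2(n-1)}\sum_{j\ne i}\|p_i-p_j\|^2 .
\end{equation}
The parameters $b_i\ge0$, $c_i>0$ and $\theta_i\ge0$ weigh legibility, authenticity and distinctiveness. We assume that some $\theta_i$ is positive. Welfare, diversity and the price of monoculture are
\[
W=\sum_iU_i,\qquad D=\frac1{2n(n-1)}\sum_{i\ne j}\|p_i-p_j\|^2,\qquad \PoM=\frac{D(\lambda^{\SO})}{D(\lambda^{\NE})},
\]
where $\lambda^{\NE}$ is a Nash equilibrium and $\lambda^{\SO}$ maximizes $W$. Equilibria are pure unless stated otherwise. We read $0/0$ as $1$ and $a/0$ as $\infty$ for $a>0$.

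Our bounds use the quantities
\[
\nu=\frac n{n-1},\quad \bar\theta=\frac1n\sum_i\theta_i,\quad \rms^2=\frac1n\sum_i\theta_i^2,\quad J=\frac{\bar\theta^{\,2}}{\rms^2},\quad \kappa=\min_i\,(b_i+c_i-\nu\theta_i).
\]
The number $J\in[1/n,1]$ is Jain's index~\cite{Jain} of the vector $\theta$. It equals $1$ exactly when all $\theta_i$ agree. We also write $\bar\theta_{-i}=\frac1{n-1}\sum_{j\ne i}\theta_j$ and $(a)_+=\max\{a,0\}$.

\subsection{Three conformity games}
\begin{game}[Fixed model]\label{g:fixed}
The norm is a constant $q=q^0$, and $\lambda_i\in[0,1]$. The signature of author $i$ is $u_i=r_i-q^0$, assumed nonzero. We put $d_i=\|u_i\|$ and $g_{ij}=\langle u_i,u_j\rangle$.
\end{game}

\begin{game}[Fixed model, general payoffs]\label{g:general}
Author $i$ chooses a point $x_i$ in a nonempty compact subset $K_i$ of a real Hilbert space and receives
\[
U_i(x)=-f_i(x_i)+\frac{\theta_i}{2(n-1)}\sum_{j\ne i}\|x_i-x_j\|^2,
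\]
where $f_i$ is any continuous function. Diversity is defined with $x_i$ in place of $p_i$.
\end{game}

Game~\ref{g:fixed} is the case of Game~\ref{g:general} in which $x_i=\sigma_iu_i$ and $f_i$ is quadratic. Remark~\ref{rem:js} gives other cases.

\begin{game}[Recursively updated model]\label{g:recursive}
Each $\lambda_i$ lies in $[0,1)$, and the norm is $q=\sum_i\sigma_ir_i/\sum_i\sigma_i$. Equivalently, $q=\frac1n\sum_ip_i$.
\end{game}

The styles in Games~\ref{g:fixed} and~\ref{g:recursive} are the limits of the author--model dynamics in~\cite[Propositions~3.3 and~3.4]{TKO}, with uniform training weights in the second case. We take them as definitions.

\section{Strategic Conformity with Arbitrary Signatures}\label{sec:fixed}
We first ask when each author over-conforms, and then turn to the diversity of the population as a whole.

\subsection{Over-conformity author by author}
\begin{theorem}\label{thm:individual}
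Fix the signatures in Game~\ref{g:fixed}.
\begin{itemize}
\item[(i)] Suppose $g_{ij}\le0$ for all $i\ne j$. Then, for all payoff parameters, there is a unique equilibrium and a unique social optimum. They satisfy $\lambda_i^{\NE}\ge\lambda_i^{\SO}$ for every $i$, strictly if $\lambda_i^{\NE}>0$ and $\bar\theta_{-i}>0$. Moreover $\PoM\ge1$.
\item[(ii)] Suppose $g_{ij}>0$ for some $i\ne j$. Then there are payoff parameters, with all distinctiveness values equal, for which the equilibrium and the optimum are unique and $\lambda_i^{\NE}<\lambda_i^{\SO}$.
\end{itemize}
\end{theorem}

Thus no population of more than $2(m-1)$ authors has an author-by-author guarantee for all preferences. The comparison of diversity, which~\cite{TKO} deduces from that guarantee, needs a different argument.

\subsection{The price of monoculture}
Consider moving from a profile $x$ to a profile $y$. The difference $U_i(y)-U_i(y_i,x_{-i})$ is what author $i$ gains from the moves of the others. These gains have a simple sum.

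\begin{lemma}\label{lem:identity}
Let $x,y$ be profiles of Game~\ref{g:general}, and let $z=\sum_i\theta_iy_i/\sum_i\theta_i$. Then
\[
\sum_i\big[U_i(y)-U_i(y_i,x_{-i})\big]=\frac{\nu\bar\theta}{2}\sum_j\big(\|y_j-z\|^2-\|x_j-z\|^2\big)+\sum_j\frac{\theta_j\|y_j-x_j\|^2}{2(n-1)} .
\]
\end{lemma}

If $x$ is an equilibrium and $y$ has higher welfare, the left side is positive. When $\kappa>0$, the last sum is outweighed by the losses that authors incur by deviating from $x$. So $y$ must be more spread out around $z$ than $x$ is. The index $J$ controls how far $z$ can lie from the mean of $y$.

\begin{theorem}[Main theorem]\label{thm:main}
Consider Game~\ref{g:fixed} with arbitrary signatures and $\kappa>0$.
\begin{itemize}
\item[(i)] There is a unique equilibrium, and every profile $\lambda$ satisfies
\[
W(\lambda)-W(\lambda^{\NE})+\frac\kappa2\sum_id_i^2(\lambda_i-\lambda_i^{\NE})^2\;\le\;\frac{n\bar\theta}{2}\Big(\frac{D(\lambda)}{J}-D(\lambda^{\NE})\Big).
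\]
\item[(ii)] For every social optimum, $\PoM\ge J$.
\item[(iii)] If $\kappa>\nu\rms$, then for every social optimum, $\PoM\le(1-\nu\rms/\kappa)^{-2}$.
\end{itemize}
\end{theorem}

Suppose the authors agree on $\theta$, while $b_i$, $c_i$ and $u_i$ vary. Then part~(i) says that \emph{every} departure from equilibrium that does not lower welfare strictly raises diversity. Some authors may conform too little, but the population is never too diverse. The next result shows how far the bounds can be improved.

\begin{proposition}\label{prop:tight}
The following hold in Game~\ref{g:fixed}, already with $m=2$.
\begin{itemize}
\item[(i)] For $n\ge3$ and every nonconstant vector $\theta$, some instance with $\kappa>0$ has $\PoM<1$.
\item[(ii)] For every rational $t\in(0,1]$, the infimum of $\PoM$ over instances with $\kappa>0$ and $J=t$ is $t$.
\item[(iii)] Fix any vector $\theta$ and any $\kappa>0$. If $\kappa>\nu\rms$, some instance with these values has
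\[
\PoM=\Big(\frac{\kappa+\nu\bar\theta}{\kappa+\nu\rms}\Big)^{2}\Big(1-\frac{\nu\rms}{\kappa}\Big)^{-2}.
\]
If $\kappa\le\nu\rms$, some instance with these values has an equilibrium of zero diversity and an optimum of positive diversity, so that $\PoM=\infty$.
\end{itemize}
\end{proposition}

For $n\ge3$, equality of the $\theta_i$ is therefore necessary and sufficient for $\PoM\ge1$ to hold in all instances with $\kappa>0$. The first factor in~(iii) exceeds $1/4$, and it equals $1$ when the $\theta_i$ agree. The threshold $\nu\rms$ is exact for every vector $\theta$. At or below it, a single instance can have an infinite price, which is impossible with orthogonal signatures. In such an instance authors with the same signature write alike in equilibrium, while the planner would separate them.

\subsection{General payoffs and equilibria}
A distribution over profiles is a \emph{coarse correlated equilibrium} if $\E\,U_i(x)\ge\E\,U_i(y_i,x_{-i})$ for all $i$ and all $y_i\in K_i$. Pure and mixed Nash equilibria are examples. Let $\omega=\max_i\theta_i/\sum_j\theta_j$.

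\begin{theorem}\label{thm:general}
Consider Game~\ref{g:general}.
\begin{itemize}
\item[(i)] A pure equilibrium exists. If all $\theta_i$ agree, some pure equilibrium is no more diverse than any social optimum.
\item[(ii)] Let $x$ be drawn from a coarse correlated equilibrium. Every profile $y$ with $W(y)\ge\E\,W(x)$, and in particular every optimum, satisfies
\[
D(y)\;\ge\;J\Big(\frac{1-\omega}{1+\omega}\Big)^2\,\E\,D(x).
\]
\item[(iii)] If all $\theta_i$ agree, the factor in (ii) is $(\frac{n-1}{n+1})^2$. For every odd $n\ge5$ it cannot be increased, even for pure equilibria of instances of Game~\ref{g:fixed} with a unique optimum.
\end{itemize}
\end{theorem}

Part~(ii) covers every instance of Game~\ref{g:fixed}, whatever the sign of $\kappa$. Its factor is $J(1-O(1/n))$ when $\max_i\theta_i/\bar\theta$ is bounded. Part~(iii) shows that the hypothesis $\kappa>0$ cannot simply be deleted from Theorem~\ref{thm:main}.

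\section{Strategic Conformity under Recursive Updates}\label{sec:recursive}
In Game~\ref{g:recursive}, an author who conforms less also pulls the norm toward their own preferred style. Payoffs are then rational functions of the whole profile. Throughout this section $b_i=b$, $c_i=c$ and $\theta_i=\theta>0$. The preferred styles are arbitrary, except that none equals their mean $\bar r$. Such an author would be indifferent among all conformity levels when the others use a common level. We describe a level $\lambda$ by its odds $o=\lambda/(1-\lambda)$.

\begin{theorem}\label{thm:recursive}
Define $o^{\NE},o^{\SO}\ge0$ by
\[
o^{\NE}\,(n+o^{\NE})=(n-1)\,\frac{(b-\nu^2\theta)_+}{c},\qquad o^{\SO}=\frac{(b-2\nu\theta)_+}{c},
\]
and let $\lambda^{\NE},\lambda^{\SO}$ be the corresponding levels. In Game~\ref{g:recursive}:
\begin{itemize}
\item[(i)] The profile in which everyone chooses $\lambda^{\NE}$ is the unique symmetric equilibrium. If $n\ge1+\theta/c$, there is no other equilibrium.
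\item[(ii)] The profile in which everyone chooses $\lambda^{\SO}$ is the unique social optimum.
\item[(iii)] If $b\le\nu^2\theta$, both levels are zero. Otherwise $\lambda^{\NE}-\lambda^{\SO}$ has the sign of
\[
\nu(n-2)\,\theta/c-o^{\SO}(1+o^{\SO}).
\]
\item[(iv)] At the symmetric equilibrium, $\PoM=\big(\frac{1+o^{\NE}}{1+o^{\SO}}\big)^2\le(1+\theta/c)^2$.
\end{itemize}
\end{theorem}

None of these formulas involves the preferred styles. With a fixed model, the bound $(1+\theta/c)^2$ can fail by an infinite factor for correlated signatures. With retraining it holds without any condition on correlations. By~(iii), for fixed $b>\theta$ and $c$, all authors strictly over-conform once $n$ is large. For fixed $n$, $c$ and $\theta$, they all under-conform once $b$ is large, because each tries to draw the norm toward their own style.

We now compare with the fixed model under orthogonality and the same $b,c,\theta$. There the equilibrium and optimal odds are $(b-\theta)_+/c$ and $(b-2\theta)_+/c$~\cite[Theorem~4.2]{TKO}. Write $\lambda^\perp$ for that equilibrium level and $\PoM^\perp=\big(\frac{c+(b-\theta)_+}{c+(b-2\theta)_+}\big)^2$ for that price.

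\begin{corollary}\label{cor:dampen}
If $b>\theta$, then $\lambda^{\NE}<\lambda^\perp$. If $\theta<b\le2\theta$, then $\PoM<\PoM^\perp$ at the symmetric equilibrium. If $b>2\theta$, then as $n\to\infty$,
\[
\ln\frac{\PoM}{\PoM^\perp}=\frac2n\left[\frac{2\theta^2}{(b+c-\theta)(b+c-2\theta)}-\frac{b-\theta}{c}\right]+O(n^{-2}).
\]
\end{corollary}

The bracket is negative for large $b$. It is positive when $\theta>c$ and $b$ is close to $2\theta$. So the incentive to shape the norm reduces conformity, but it can move the price in either direction, because the optimum moves too.

\section{Quantitative Comparison and Illustrations}\label{sec:numbers}
Table~\ref{tab:prices} evaluates our formulas for $n=100$ and $c=\theta=1$. The finite entries of the middle price column are the bound of Theorem~\ref{thm:main}(iii). They are attained when the signatures sum to zero, where $\sigma_i^{\NE}=c/(b+c-\nu\theta)$ and $\sigma_i^{\SO}=c/(b+c-2\nu\theta)$. The infinite entry is the instance constructed for Proposition~\ref{prop:tight}(iii).

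At $b=3$ the three prices are close. At $b=1$ the orthogonal model shows no inefficiency, yet correlated authors can lose all diversity. At $b=20$ retraining reverses the direction of the inefficiency.

\begin{table}[h]
\centering
\begin{tabular}{rccc}
\toprule
$b$ & Fixed model, orthogonal~\cite{TKO} & Fixed model, worst signatures & Retrained model\\
\midrule
1 & 1 & $\infty$ & 1\\
3 & 2.25 & 2.28 & 2.18\\
20 & 1.11 & 1.11 & 0.82\\
\bottomrule
\end{tabular}
\caption{The price of monoculture for $n=100$ and $c=\theta=1$, rounded to two decimals.}\label{tab:prices}
\end{table}

\section{Conclusions, Limitations and Future Work}
Author-by-author over-conformity is guaranteed only when no two signatures form an acute angle. The loss of diversity is much more general. When $\kappa>0$ and authors value distinctiveness equally, equilibrium is at most as diverse as the optimum for all signatures. Unequal values weaken this guarantee by Jain's index.

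\xhdr{Limitations and future work} Two questions remain.

\smallskip\noindent
\emph{Exact constants for unequal values.} The lower bound is optimal as a function of $J$, but we do not claim it is optimal for each vector $\theta$. For unequal values, the upper bound leaves a gap of a factor less than four.

\smallskip\noindent
\emph{Heterogeneity under retraining.} Section~\ref{sec:recursive} assumes common payoff parameters and uniform training weights, and it excludes asymmetric equilibria only for $n\ge1+\theta/c$. We have not solved the fully heterogeneous recursive game.

\appendix
\section{Remarks and Further Clarifications}

\begin{remark}[Jensen--Shannon diversity and time-varying conformity]\label{rem:js}
There is a map $\phi$ from $\Delta^{m-1}$ into a real Hilbert space with $\mathrm{JS}(p,p')=\|\phi(p)-\phi(p')\|^2$~\cite{FT,BH}. It is continuous and injective, so it is a homeomorphism onto its image. Take $x_i=\sqrt2\,\phi(p_i)$ in Game~\ref{g:general}. Author $i$ then earns $\theta_i$ times their average Jensen--Shannon divergence from the others, minus any continuous cost of $p_i$. Also, $D$ becomes the average pairwise divergence, which is the primary diversity measure of~\cite{TKO}.

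Similarly, suppose authors facing a fixed model commit to conformity schedules over $T$ steps, with resulting styles $p_i^1,\dots,p_i^T$. Taking $x_i=T^{-1/2}(p_i^1,\dots,p_i^T)$ gives time-averaged payoffs and diversity. Theorem~\ref{thm:general}(i)--(ii) applies in both settings.
\end{remark}

\begin{remark}[Personalized models]
With personalization $\rho\in[0,1)$ and uniform weights, the limits in~\cite[Proposition~3.5]{TKO} are $p_i=\eta_ir_i+(1-\eta_i)P$ and $q_i=\rho p_i+(1-\rho)P$. Here $\eta_i=\frac{1-\lambda_i}{1-\rho\lambda_i}$ and $P=\sum_i\eta_ir_i/\sum_i\eta_i$. The map $\lambda_i\mapsto\eta_i$ is a bijection from $[0,1)$ to $(0,1]$. If legibility is measured against $P$, Theorem~\ref{thm:recursive} therefore applies with $\eta_i$ in place of $\sigma_i$. If it is measured against $q_i$, one also replaces $b$ by $(1-\rho)^2b$.
\end{remark}

\section{Omitted Proofs from Section~\ref{sec:fixed}}\label{app:fixed}
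\xhdr{Notation} Put $R=J^{-1/2}=\rms/\bar\theta$ and $\chi=\sqrt{R^2-1}$. For an array of vectors $w=(w_1,\dots,w_n)$ with mean $\bar w$, define
\[
\sd(w)^2=\frac1n\sum_i\|w_i-\bar w\|^2,\qquad
e(w)=\frac{\sum_i\theta_iw_i}{n\bar\theta}-\bar w=\frac1n\sum_i\Big(\frac{\theta_i}{\bar\theta}-1\Big)(w_i-\bar w).
\]
Then $D(w)=\nu\sd(w)^2$, and Cauchy--Schwarz gives $\|e(w)\|\le\chi\sd(w)$. The point in Lemma~\ref{lem:identity} is $z=\bar y+e(y)$. Since $\frac1n\sum_j\|w_j-z\|^2=\sd(w)^2+\|\bar w-z\|^2$, we get
\begin{equation}\label{eq:spread}
\sum_j\|y_j-z\|^2\le(n-1)\frac{D(y)}J,\qquad \sum_j\|x_j-z\|^2\ge(n-1)D(x).
\end{equation}

In Game~\ref{g:fixed}, $K_i$ is the segment from $0$ to $u_i$. Put $k_i=b_i+c_i$ and $\hat x_i=c_iu_i/k_i$. Up to a constant, $f_i(x_i)=\frac{k_i}2\|x_i-\hat x_i\|^2$. Hence
\begin{align}
\nabla_iU_i(x)&=-k_i(x_i-\hat x_i)+\nu\theta_i(x_i-\bar x),\label{eq:gradU}\\
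\nabla_iW(y)&=\nabla_iU_i(y)+\nu\bar\theta\,\big(y_i-\bar y-e(y)\big).\label{eq:gradW}
\end{align}
At an equilibrium $x$ we have $\langle\nabla_iU_i(x),w_i-x_i\rangle\le0$ for all $w_i\in K_i$. At an optimum $y$ we have $\langle\nabla_iW(y),w_i-y_i\rangle\le0$. These first-order conditions are necessary without any concavity.

\xhdr{Existence} In Game~\ref{g:general}, an optimum exists by compactness. To obtain an equilibrium, place each author with $\theta_i=0$ at a minimizer of $f_i$. Then maximize
\[
\Phi(x)=-\sum_{i:\,\theta_i>0}\frac{f_i(x_i)}{\theta_i}+\frac n2D(x)
\]
over the remaining coordinates. A deviation by an author with $\theta_i>0$ changes $U_i$ by $\theta_i$ times the change in $\Phi$. The resulting profile is therefore an equilibrium.

\begin{proof}[Proof of Theorem~\ref{thm:individual}]
Let $L_{ij}(\sigma)=(\sigma_i-\sigma_jg_{ij}/d_i^2)/(n-1)$, and define
\[
F_i(\sigma)=\frac{c_i+\sum_{j\ne i}\theta_iL_{ij}(\sigma)}{k_i},\qquad
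G_i(\sigma)=\frac{c_i+\sum_{j\ne i}(\theta_i+\theta_j)L_{ij}(\sigma)}{k_i}.
\]
Then $\partial U_i/\partial\sigma_i=k_id_i^2(F_i-\sigma_i)$ and $\partial W/\partial\sigma_i=k_id_i^2(G_i-\sigma_i)$.

\emph{(i)} The maps $F$ and $G$ are affine, with positive constant terms and nonnegative coefficients. So every equilibrium lies in $(0,1]^n$ and satisfies $\sigma=\min\{1,F(\sigma)\}$ coordinatewise. The same holds for every optimum, with $G$ in place of $F$.

We claim that if $\sigma,\sigma'\in(0,1]^n$ satisfy $\sigma\le F(\sigma)$ and $\sigma'\ge\min\{1,F(\sigma')\}$, then $\sigma\le\sigma'$. Otherwise $t=\max_j\sigma_j/\sigma'_j>1$. Let $i$ attain the maximum. Then $\sigma_i'<1$, so $\sigma_i'\ge F_i(\sigma')$, and
\[
\sigma_i\le F_i(\sigma)\le F_i(t\sigma')<tF_i(\sigma')\le t\sigma_i'=\sigma_i,
\]
a contradiction. The claim holds for $G$ too. This gives both uniqueness statements. Since $G\ge F$ on $[0,1]^n$, it also gives $\sigma^{\NE}\le\sigma^{\SO}$.

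Suppose $\sigma_i^{\NE}<1$ and $\bar\theta_{-i}>0$. Either $\sigma_i^{\SO}=1$, or
\[
\sigma_i^{\SO}=G_i(\sigma^{\SO})>F_i(\sigma^{\SO})\ge F_i(\sigma^{\NE})=\sigma_i^{\NE}.
\]
In both cases the inequality is strict. Finally, each $\|\sigma_iu_i-\sigma_ju_j\|^2$ is nondecreasing in $\sigma_i,\sigma_j\ge0$ when $g_{ij}\le0$. Hence $\PoM\ge1$.

\emph{(ii)} Say $g_{12}>0$. Take $c_2=1/2$ and $c_j=s$ for $j\ne2$, with $b_j=1-c_j$ and $\theta_j=\varepsilon$ for all $j$. Let $L=\sum_{j\ne1}L_{1j}$. Fix $s\in(0,1)$ so small that $L_0=L(c_1,\dots,c_n)<0$. For small $\varepsilon$, the potential $\Phi$ and the welfare $W$ are strictly concave in $\sigma$. Every equilibrium satisfies the first-order conditions of $\Phi$, so both solutions are unique. As $\varepsilon\to0$, both tend to $(c_1,\dots,c_n)$ and so become interior. Therefore
\[
\sigma_1^{\SO}-\sigma_1^{\NE}=2\varepsilon L(\sigma^{\SO})-\varepsilon L(\sigma^{\NE})=\varepsilon\,(L_0+o(1))<0 .\qedhere
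\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
The private costs cancel. Adding and subtracting the terms $j=i$, we find that $2(n-1)$ times the left side equals
\[
\sum_j\sum_i\theta_i\big(\|y_i-y_j\|^2-\|y_i-x_j\|^2\big)+\sum_j\theta_j\|y_j-x_j\|^2 .
\]
For every vector $w$ we have $\sum_i\theta_i\|y_i-w\|^2=n\bar\theta\|w-z\|^2+\sum_i\theta_i\|y_i-z\|^2$. Apply this with $w=y_j$ and $w=x_j$, and subtract.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\kappa_i=k_i-\nu\theta_i\ge\kappa$. Let $x$ be an equilibrium, let $y$ be any profile, and put $\delta=y-x$. By~\eqref{eq:gradU},
\begin{equation}\label{eq:diff}
\nabla_iU_i(x)-\nabla_iU_i(y)=\kappa_i\delta_i+\nu\theta_i\bar\delta .
\end{equation}

\emph{(i)} If $y$ is also an equilibrium, the first-order conditions give $\kappa_i\|\delta_i\|^2+\nu\theta_i\langle\bar\delta,\delta_i\rangle\le0$ for each $i$. Thus $\delta_i=0$ when $\theta_i=0$. Dividing the other inequalities by $\theta_i$ and summing gives
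\[
\sum_{i:\,\theta_i>0}\frac{\kappa_i}{\theta_i}\|\delta_i\|^2+\nu n\|\bar\delta\|^2\le0 .
\]
So $\delta=0$, and the equilibrium is unique.

Now let $y$ be arbitrary. The payoff $U_i$ is quadratic in $x_i$, with Hessian $-(k_i-\theta_i)I$. The first-order condition at $x$ gives $U_i(y_i,x_{-i})\le U_i(x)-\frac12(k_i-\theta_i)\|\delta_i\|^2$. Sum over $i$ and apply Lemma~\ref{lem:identity}. Since $k_i-\theta_i-\theta_i/(n-1)=\kappa_i$, we obtain
\[
W(y)-W(x)+\frac12\sum_i\kappa_i\|\delta_i\|^2\le\frac{\nu\bar\theta}2\sum_j\big(\|y_j-z\|^2-\|x_j-z\|^2\big).
\]
The stated inequality follows from~\eqref{eq:spread}.

\emph{(ii)} At an optimum, the left side of (i) is nonnegative.

\emph{(iii)} Let $y$ be an optimum, and put $\tau=\kappa/(\nu\bar\theta)$. The hypothesis says that $\tau>R$. We have $\langle\nabla_iU_i(x),\delta_i\rangle\le0\le\langle\nabla_iW(y),\delta_i\rangle$. By~\eqref{eq:gradW} and~\eqref{eq:diff},
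\[
\kappa\|\delta_i\|^2+\nu\theta_i\langle\bar\delta,\delta_i\rangle\le\nu\bar\theta\,\langle y_i-\bar y-e(y),\delta_i\rangle .
\]
Average over $i$, divide by $\nu\bar\theta$ and use Cauchy--Schwarz:
\[
\tau\big(\sd(\delta)^2+\|\bar\delta\|^2\big)+\langle\bar\delta,\bar\delta+e(\delta)\rangle\le\sd(y)\sd(\delta)-\langle e(y),\bar\delta\rangle .
\]
Using $\|e(\cdot)\|\le\chi\sd(\cdot)$ and then maximizing over $\|\bar\delta\|$, we get
\begin{align*}
\tau\sd(\delta)^2&\le\sd(y)\sd(\delta)+\chi\big(\sd(y)+\sd(\delta)\big)\|\bar\delta\|-(\tau+1)\|\bar\delta\|^2\\
&\le\sd(y)\sd(\delta)+\frac{\chi^2(\sd(y)+\sd(\delta))^2}{4(\tau+1)} .
\end{align*}

We claim that $\sd(\delta)\le(R/\tau)\sd(y)$. We may assume $\sd(\delta)>0$. With $t=\sd(y)/\sd(\delta)$, the last display reads
\[
\tau\le\varphi(t):=t+\frac{(R^2-1)(1+t)^2}{4(\tau+1)} .
\]
We have $R+\tau\le2\tau$. We also have $(R+1)(R+\tau)\le2R(\tau+1)$, because the difference is $(R-1)(\tau-R)\ge0$. Multiplying these two inequalities shows that
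\[
\varphi\Big(\frac\tau R\Big)=\frac\tau R+\frac{(R-1)(R+1)(R+\tau)^2}{4R^2(\tau+1)}\le\frac\tau R+\frac{(R-1)\tau}R=\tau .
\]
Since $\varphi$ is strictly increasing on $[0,\infty)$, we get $t\ge\tau/R$, which is the claim. The triangle inequality now gives $\sd(x)\ge(1-R/\tau)\sd(y)$. As $R/\tau=\nu\rms/\kappa$, this proves (iii).
\end{proof}

\xhdr{Instances on a line} The remaining constructions use $m=2$, $q^0=(\frac12,\frac12)$ and $u_i=\ell_iu$, where $\ell_i>0$ and $u$ is a sufficiently small multiple of $(1,-1)$. After dividing payoffs and diversity by $\|u\|^2$, we may treat $x_i$ as a number in $[0,\ell_i]$. Any $k_i>0$ and $\hat x_i\in(0,\ell_i]$ are realized by $c_i=k_i\hat x_i/\ell_i$ and $b_i=k_i-c_i$. Testing the first-order condition against $\hat x_i$ shows that every equilibrium or optimum $w$ satisfies
\begin{equation}\label{eq:pinned}
|w_i-\hat x_i|\le C/k_i,
\end{equation}
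where $C$ depends only on the vectors $\theta$ and $\ell$.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
In each construction, $x$ will be the equilibrium and $y$ an optimum.

\emph{(i)} Relabel so that $\theta_1,\dots,\theta_{n-1}$ are not all equal, and set all $\ell_i=1$. For $j<n$, let $\hat x_j\in(0,1)$ be a strictly increasing affine function of $\theta_j$. The mean $\mu$ of these $n-1$ numbers is smaller than their $\theta$-weighted mean $\mu'$. Put $\hat x_n=(\mu+\mu')/2$. Fix $k_n>\nu\theta_n$ with $C/k_n<(\mu'-\mu)/2$, and let $k_j\to\infty$ for $j<n$.

Pass to a convergent subsequence. By~\eqref{eq:pinned}, the limits satisfy $x_j=y_j=\hat x_j$ for $j<n$, and $x_n,y_n\in(\mu,\mu')$. The first-order conditions for author $n$ become
\[
k_n(x_n-\hat x_n)=\theta_n(x_n-\mu),\qquad k_n(y_n-\hat x_n)=\theta_n(y_n-\mu)+\bar\theta_{-n}(y_n-\mu').
\]
Subtracting gives $(k_n-\theta_n)(y_n-x_n)<0$, so $\mu<y_n<x_n$. With the other coordinates fixed, $D$ is strictly increasing in the distance of the last coordinate from $\mu$. Hence $D(y)<D(x)$ in the limit, and so also for some finite values of the $k_j$.

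\emph{(ii)} The infimum is at least $t$ by Theorem~\ref{thm:main}(ii). For $t=1$, let $\kappa\to\infty$ in Theorem~\ref{thm:main}(iii). For $t<1$, write $t=h/n$ with $n-h$ even, and fix $\varepsilon\in(0,1)$. Set all $b_i=0$. The first $h$ authors have $\theta_i=\ell_i=1$ and $c_i=1/\eta$. The others have $\theta_j=0$ and $c_j=\eta$. Half of those others have $\ell_j=\varepsilon$, and half have $\ell_j=2-\varepsilon$. Then $J=t$, and $\kappa>0$ for small $\eta>0$.

Let $\eta\to0$. By~\eqref{eq:pinned}, $x_i,y_i\to1$ for $i\le h$. For $j>h$ we have $x_j=\ell_j$, while $y_j$ maximizes
\[
w\mapsto\frac1{2(n-1)}\sum_{i\le h}(y_i-w)^2-\frac\eta2(w-\ell_j)^2\quad\text{on }[0,\ell_j].
\]
This function converges uniformly to a positive multiple of $(1-w)^2$, whose only maximizer on $[0,\ell_j]$ is $0$. So $y_j\to0$. It follows that $\sd(y)^2\to t(1-t)$ and $\sd(x)^2\to(1-t)(1-\varepsilon)^2$. Thus $\PoM\to t/(1-\varepsilon)^2$. Now let $\varepsilon\to0$.

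\emph{(iii)} Set $\ell_i=1$, $k_i=\kappa+\nu\theta_i$ and $\tau=\kappa/(\nu\bar\theta)$. Choose $\xi\in\mathbb R^n$ with mean zero, $\sd(\xi)=1$ and $\theta_i/\bar\theta=1+\chi\xi_i$. Then $e(\xi)=\chi$. By~\eqref{eq:gradU} and~\eqref{eq:gradW}, the second derivative of $W$ in a direction $w$ is $-n\nu\bar\theta\,Q(w)$, where
\[
Q(w)=(\tau-1)\sd(w)^2+(\tau+1)\bar w^2+2e(w)\bar w\;\ge\;\frac{\tau^2-R^2}{\tau+1}\sd(w)^2 .
\]
Equality holds at $w_i=\xi_i-\chi/(\tau+1)$. Also, $Q$ is positive on nonzero constant arrays.

Suppose $\tau\le R$, and take all $\hat x_i=1/2$. At the constant profile $x_i=1/2$, the gradients~\eqref{eq:gradU} and~\eqref{eq:gradW} vanish. Each $U_i$ is concave in $x_i$, so $x$ is the equilibrium, and $D(x)=0$. Moreover $W(x+w)=W(x)-\frac12n\nu\bar\theta\,Q(w)$. Thus $x$ is the best constant profile, and a small step in the equality direction gives a nonconstant profile that is at least as good. Hence some optimum is nonconstant and has positive diversity.

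Suppose $\tau>R$. Then $Q$ is positive definite, so $W$ is strictly concave. For small $\varepsilon>0$, put
\[
a=\frac{\tau+R^2}{\tau(\tau+1)},\qquad y_i=\frac12+\varepsilon\xi_i,\qquad\delta_i=\varepsilon\Big(a\xi_i-\frac\chi{\tau+1}\Big),\qquad x=y-\delta .
\]
Choose $\hat x_i$ so that $\nabla_iU_i(x)=0$. For small $\varepsilon$, all $x_i,y_i,\hat x_i$ lie in $(0,1)$, and $x$ is the equilibrium. Substitution gives
\[
\tau\delta_i+(1+\chi\xi_i)\bar\delta=\varepsilon(\xi_i-\chi)=y_i-\bar y-e(y).
\]
By~\eqref{eq:gradW} and~\eqref{eq:diff}, this says that $\nabla W(y)=0$. So $y$ is the optimum, and
\[
\PoM=(1-a)^{-2}=\Big(\frac{\tau(\tau+1)}{\tau^2-R^2}\Big)^2=\Big(\frac{\tau+1}{\tau+R}\Big)^2\Big(1-\frac R\tau\Big)^{-2}.
\]
This is the stated value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{(i)} Existence was shown above. If all $\theta_i=\theta$, then $W=\theta\Phi+\frac{n\theta}2D$. Let $x$ maximize $\Phi$ and let $y$ maximize $W$. Then $\frac{n\theta}2(D(y)-D(x))=W(y)-W(x)+\theta(\Phi(x)-\Phi(y))\ge0$.

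\emph{(ii)} Let $z$ be as in Lemma~\ref{lem:identity}. Define $X,Y\ge0$ by $X^2=\E\sum_j\|x_j-z\|^2$ and $Y^2=\sum_j\|y_j-z\|^2$. The equilibrium inequalities give
\[
0\le W(y)-\E\,W(x)\le\E\sum_i\big[U_i(y)-U_i(y_i,x_{-i})\big].
\]
By Lemma~\ref{lem:identity} and Minkowski's inequality,
\[
X^2-Y^2\le\omega\,\E\sum_j\|y_j-x_j\|^2\le\omega(X+Y)^2 .
\]
Hence $(1-\omega)X\le(1+\omega)Y$. Square this and apply~\eqref{eq:spread}.

\emph{(iii)} For equal values, $J=1$ and $\omega=1/n$. For tightness, let $n=2h+1\ge5$ and use an instance on a line with all $\theta_i=n-1$. Group $A$ has $h+1$ authors with $\ell_i=n-1$. Group $B$ has $h$ authors with $\ell_i=n+1-\varepsilon$. Let $x$ place $A$ at $0$ and $B$ at its upper endpoint. Let $y$ place $A$ at its upper endpoint and $B$ at $0$. Define $b_i,c_i$ by
\[
b_i+c_i=4,\qquad c_i-b_i=\frac2{\ell_i}\sum_{j\ne i}x_j-(n-1).
\]
At $\varepsilon=0$, the difference $c_i-b_i$ is $2$ on $A$ and $-2$ on $B$. So the parameters are positive for small $\varepsilon$. The second equation says that $U_i(0,x_{-i})=U_i(\ell_i,x_{-i})$. Since $U_i$ has second derivative $n-5\ge0$ in $x_i$, both endpoints are best responses. Hence $x$ is an equilibrium.

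Welfare has second derivative $2n-6>0$ in each coordinate, so every optimum is a vertex of $\prod_i[0,\ell_i]$. At $\varepsilon=0$, a vertex $w$ with $S=\sum_iw_i$ satisfies
\[
W(w)-W(0)=\sum_i\Big(n+\frac{c_i-b_i}2\Big)w_i^2-S^2=(n^2-1)S-S^2 .
\]
This is largest at $S=2h(h+1)$. Since $h$ and $h+1$ are coprime, $x$ and $y$ are the only vertices with that sum. By continuity, no other vertex is optimal for small $\varepsilon$. The authors' indifference gives
\[
W(y)-W(x)=\sum_i\big[U_i(y)-U_i(y_i,x_{-i})\big]=\frac12\sum_{i\ne j}\big[(y_i-y_j)^2-(y_i-x_j)^2\big].
\]
This vanishes at $\varepsilon=0$. It is strictly increasing for small $\varepsilon$, because only the $x_j$ with $j\in B$ move, and they move toward every $y_i$. So $y$ is the unique optimum for small $\varepsilon>0$, and $\PoM=(\frac{n-1}{n+1-\varepsilon})^2$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:recursive}}\label{app:recursive}
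Put $T=\sum_j\sigma_j$ and $v_j=r_j-q$. Then $p_j-q=\sigma_jv_j$ and $\sum_j\sigma_jv_j=0$. Consequently
\[
\sum_j\|p_i-p_j\|^2=n\sigma_i^2\|v_i\|^2+\sum_j\sigma_j^2\|v_j\|^2 .
\]
With $B=b-\nu\theta$ and $\gamma=\theta/(n-1)$, the payoffs and welfare become
\begin{align}
2U_i&=-\big[B\sigma_i^2+c(1-\sigma_i)^2\big]\|v_i\|^2+\gamma\sum_j\sigma_j^2\|v_j\|^2,\label{eq:recU}\\
2W&=-\sum_i\big[(b-2\nu\theta)\sigma_i^2+c(1-\sigma_i)^2\big]\|v_i\|^2.\label{eq:recW}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:recursive}]
\emph{(i) Symmetric equilibria.} Suppose all authors other than $i$ choose $\sigma_j=s\in(0,1]$. Let $\bar r_{-i}$ and $\bar p_{-i}$ be their mean preferred and realized styles. Put $S=(n-1)s$, $v=r_i-\bar r_{-i}\ne0$ and $t=\sigma_i/(S+\sigma_i)$. As $\sigma_i$ ranges over $(0,1]$, the number $t$ ranges over $(0,1/(1+S)]$. We have
\[
q=\bar r_{-i}+tv,\qquad p_i-q=Stv,\qquad r_i-p_i=(1-(1+S)t)v .
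\]
Also $p_i-\bar p_{-i}=\nu(p_i-q)$, and for $j\ne i$ the vector $p_j-\bar p_{-i}=s(r_j-\bar r_{-i})$ does not depend on $t$. Up to a constant, therefore,
\[
2U_i=-\|v\|^2\big[(b-\nu^2\theta)S^2t^2+c\,(1-(1+S)t)^2\big].
\]
If $b\le\nu^2\theta$, this is strictly increasing in $t$, so the only symmetric equilibrium is $s=1$. Otherwise it is strictly concave with an interior maximizer. The choice $\sigma_i=s$ corresponds to $t=1/n$, and it is optimal exactly when
\[
(n-1)(b-\nu^2\theta)s^2=c\,(1+(n-1)s)(1-s).
\]
Dividing by $cs^2$ and writing $o=(1-s)/s$ gives the equation defining $o^{\NE}$.

\emph{No other equilibria.} Assume $n\ge1+\theta/c$, that is, $\gamma\le c$. Let $\sigma$ be any equilibrium, and put $M=\sum_j\sigma_j^2v_j$. Since $\partial q/\partial\sigma_i=v_i/T$, differentiating~\eqref{eq:recU} gives
\begin{equation}\label{eq:recFOC}
T\,\frac{\partial U_i}{\partial\sigma_i}=\psi(\sigma_i)\|v_i\|^2-\gamma\langle M,v_i\rangle,
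\end{equation}
where $\psi(s)=-Bs(T-s)+\gamma sT+c(1-s)(T+1-s)$. For $0<s<T$, the number $\psi(s)$ has the sign of
\[
\Gamma(s)=\frac{T\psi(s)}{s(T-s)}=-(B+c)T+\frac{c(T+1)}s+\frac{\gamma T^2+c(1-T)}{T-s}.
\]

Suppose two authors choose $s<s'\le1$, so that $s+s'\le T$. Using $\gamma\le c$,
\[
\frac{\Gamma(s)-\Gamma(s')}{c\,(s'-s)}\ge\frac{T+1}{ss'}-\frac{T^2-T+1}{(T-s)(T-s')} .
\]
The right side is positive. For $T<2$, this follows from $T+1>T^2-T+1>0$ and $(T-s)(T-s')\ge ss'$. For $T\ge2$, it follows from
\[
(T+1)(T-s)(T-s')\ge(T+1)(T-1)^2\ge T^2-T+1>(T^2-T+1)ss' .
\]
So $\Gamma$ is strictly decreasing on the set of chosen values. Let $s^*$ be the largest $\sigma_i$ with $\psi(\sigma_i)\ge0$, or $0$ if there is none. Then
\begin{equation}\label{eq:crossing}
\psi(\sigma_i)(\sigma_i-s^*)<0\quad\text{whenever }\sigma_i\ne s^* .
\end{equation}

At equilibrium, \eqref{eq:recFOC} is zero if $\sigma_i<1$ and nonnegative if $\sigma_i=1$. In both cases its product with $\sigma_i(\sigma_i-s^*)$ is nonnegative. Sum these products and use $\sum_i\sigma_i(\sigma_i-s^*)v_i=M$:
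\[
0\le\sum_i\psi(\sigma_i)(\sigma_i-s^*)\,\sigma_i\|v_i\|^2-\gamma\|M\|^2 .
\]
By~\eqref{eq:crossing}, it follows that $v_i=0$ whenever $\sigma_i\ne s^*$. The $r_i$ are not all equal, so some $v_i\ne0$ and hence $s^*>0$. Now $0=\sum_i\sigma_iv_i=s^*\sum_iv_i$, which gives $q=\bar r$. Since no $r_i$ equals $\bar r$, every $v_i$ is nonzero. So all $\sigma_i$ equal $s^*$, and the equilibrium is symmetric.

\emph{(ii)} Let $V=\sum_i\|r_i-\bar r\|^2$. Suppose first that $b>2\nu\theta$. The bracket in~\eqref{eq:recW} has a positive minimum $H$, attained only at $\sigma_i=1/(1+o^{\SO})$. Hence $2W\le-H\sum_i\|r_i-q\|^2\le-HV$. Equality in the second step requires $q=\bar r$. Then all $v_i\ne0$, and equality in the first step requires every $\sigma_i=1/(1+o^{\SO})$. This profile does attain $-HV$.

Suppose next that $b\le2\nu\theta$. The point $q$ minimizes $w\mapsto\sum_i\sigma_i\|r_i-w\|^2$, so
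\[
\sum_i\sigma_i^2\|v_i\|^2\le\sum_i\sigma_i\|r_i-q\|^2\le\sum_i\sigma_i\|r_i-\bar r\|^2\le V .
\]
Thus $2W\le(2\nu\theta-b)V-c\sum_i\|p_i-r_i\|^2$. The profile $\sigma=(1,\dots,1)$ attains $2W=(2\nu\theta-b)V$. So every optimum has $p_i=r_i$ for all $i$. This forces $q=\bar r$, and then $\sigma_i=1$ because $v_i\ne0$.

\emph{(iii)} Since $\nu\le2$, both levels vanish when $b\le\nu^2\theta$. If $\nu^2\theta<b\le2\nu\theta$, then $n>2$ and $o^{\NE}>0=o^{\SO}$, which agrees with the claim. If $b>2\nu\theta$, then $(b-\nu^2\theta)/c=o^{\SO}+\nu(2-\nu)\theta/c$. As $(n-1)(2-\nu)=n-2$, we get
\[
o^{\NE}(n+o^{\NE})-o^{\SO}(n+o^{\SO})=\nu(n-2)\theta/c-o^{\SO}(1+o^{\SO}).
\]
The claim follows because $o\mapsto o(n+o)$ is strictly increasing on $[0,\infty)$.

\emph{(iv)} At a symmetric profile with odds $o$, we have $p_i-p_j=(r_i-r_j)/(1+o)$. This gives the formula for $\PoM$. The bound follows from
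\[
o^{\NE}\le\frac{(b-\nu^2\theta)_+}c\le o^{\SO}+\frac{\nu(2-\nu)\theta}c\le o^{\SO}+\frac\theta c .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dampen}]
Let $b>\theta$, and put $A=(b-\theta)/c$ and $t=\theta/c$. Then $o^{\NE}\le(b-\nu^2\theta)_+/c<A$, which is the first claim. If $b\le2\theta$, optimal conformity is zero in both games, and the second claim follows.

Let $b>2\theta$ and $\epsilon=1/(n-1)$, so that $\nu=1+\epsilon$. For large $n$, we have $o^{\SO}=A-t-2\epsilon t$ and
\[
o^{\NE}\big(1+\epsilon(1+o^{\NE})\big)=A-(2\epsilon+\epsilon^2)t .
\]
Since $0\le o^{\NE}\le A$, this gives $o^{\NE}=A-\epsilon\,(2t+A(1+A))+O(\epsilon^2)$. Therefore
\begin{align*}
\frac12\ln\frac{\PoM}{\PoM^\perp}&=\ln\frac{1+o^{\NE}}{1+A}-\ln\frac{1+o^{\SO}}{1+A-t}\\
&=\epsilon\Big[\frac{2t^2}{(1+A)(1+A-t)}-A\Big]+O(\epsilon^2).
\end{align*}
Substituting the values of $A$ and $t$, and using $\epsilon=1/n+O(n^{-2})$, gives the stated expansion.
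\end{proof}

\end{document}
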